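# VC Dimension Determines the Distribution Shift That Replicable Learning Tolerates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A replicable learner, in the sense of Impagliazzo, Lei, Pitassi and Sorrell, usually returns the identical hypothesis when it is rerun with the same seed on fresh data from the same distribution. They asked whether their ideas extend to distribution shift. We determine how far the guarantee can be extended when the second run samples from a different distribution.

Replicable learnability is governed by the Littlestone dimension $d$. We show that the tolerable shift is governed instead by the VC dimension $v$, which can be arbitrarily smaller. For every replicably learnable class on a countable domain, at fixed accuracy and replication probability, the largest tolerable shift in total variation is $\Theta(1/v)$. Larger shifts are impossible at any sample size. An agnostic learner attains this limit with $d^{O(v)}$ samples, and another comes within a factor $O(\log d)$ of it with $\mathrm{poly}(d)$ samples. The proofs combine a data-dependent prior that is monotone in the data with a spectral rounding argument.

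## 1 Introduction

A replication study seldom samples from exactly the population of the original study. The definition of Impagliazzo, Lei, Pitassi and Sorrell [ILPS22], originally called reproducibility, assumes that it does. Among their open questions, they ask whether the randomized rounding behind their algorithms can give learners that are robust to distribution shift. We study a strong form of this question, in which the two runs must still return the same hypothesis.

Let $X$ be countable, $Z=X\times\{0,1\}$, and $H\subseteq\{0,1\}^X$. For a measure $\nu$ on $Z$, write $\mathrm{err}_\nu(f)=\nu\{(x,y):f(x)\ne y\}$ and $\mathrm{opt}_\nu=\inf_{h\in H}\mathrm{err}_\nu(h)$.

**Definition 1.1 (Shift-tolerant replicable learner).** An algorithm $\mathcal A(S;R)$ with sample $S\in Z^n$ and random seed $R$ is an *$(\epsilon,\rho,\eta)$-learner* for $H$ if the following hold.

1. For every distribution $D$ and $S\sim D^n$, the output has error at most $\mathrm{opt}_D+\epsilon$ with probability at least $1-\rho$.
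2. For all $D,D'$ with $d_{\mathrm{TV}}(D,D')\le\eta$, and independent $S\sim D^n$, $S'\sim D'^n$ and $R$,
$$\Pr[\mathcal A(S;R)=\mathcal A(S';R)]\ge1-\rho .$$

We call $\eta$ the *tolerance*. The output need not belong to $H$.

The case $\eta=0$ is ordinary replicable learning. It is possible exactly when $H$ has finite Littlestone dimension $d$ [ALMM19, BLM20, GKM21, BGH+23, KKMV23]. There are three natural routes to positive tolerance.

**Coupling.** Any replicable algorithm tolerates a shift of order $\rho/n$, because its sample rarely meets the shifted mass. This tolerance shrinks as the sample size grows.

**Privacy.** Running a private learner with sample complexity $m$ on random subsamples suggests tolerance of order $1/m$. The general bound of Moran and Yan [MY26] makes this about $1/d$. Since $m$ must grow with $d$ for every class [ALMM19], this route cannot give a bound free of $d$.

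**Learning the distribution.** Both runs could learn their distributions in total variation and then draw a common training set by correlated sampling. The tolerance then depends on the VC dimension and not on $d$. However, the sample size is proportional to $|X|$, which is not bounded by any function of $d$.

### 1.1 Our Main Results

Throughout, $0<\epsilon\le1/4$ and $0<\rho\le1/25$.

#### 1.1.1 Upper Bounds

Let $H$ have VC dimension at most $v$ and Littlestone dimension at most $d$, where $1\le v\le d$.

**Theorem 1.2 (Theorem 4.1, Restated).** *$H$ has an $(\epsilon,\rho,\eta)$-learner with*
$$\eta=\Omega\!\left(\frac{\rho^2\epsilon}{v\log(d/\epsilon)}\right)\qquad\text{and}\qquad n=\widetilde O\!\left(\frac{v^3d^4}{\epsilon^2\rho^4}\right).$$

For small $v$, this improves the dependence of the tolerance on $d$ exponentially over the general bound from privacy. The next theorem removes that dependence, with a sample size that is still polynomial for each fixed $v$.

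**Theorem 1.3 (Theorem 5.1, Restated).** *$H$ has an $(\epsilon,\rho,\eta)$-learner with $\eta=\Omega(\rho^2\epsilon^2/v)$ and $n=(d/(\epsilon\rho))^{O(v)}$.*

The proofs have two main steps.

1. **A monotone prior.** We weight a hypothesis by the reciprocal of the number of hypotheses close to it on the data. The total weight is only $(d/\epsilon)^{O(v)}$. A small shift can change these weights drastically, but adding data can only increase them. Datasets that share most of their mass therefore share some weight.

2. **Consistent selection.** Suppose the datasets along every path of $T$ small shifts share some weight, and each has total weight at most $B$. We show that a shared seed can then choose hypotheses so that neighboring datasets disagree with probability $O(\sqrt{\log(B)/T})$.

For Theorem 1.3 we use paths long enough to replace nearly all the data. Along a *reversible* random path, a small representative subsample still survives often enough for the second step to apply.

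#### 1.1.2 The Limit of Shift Tolerance

**Theorem 1.4 (Theorem 6.1, Restated).** *If $H$ has VC dimension $v\ge2$, then every $(\epsilon,\rho,\eta)$-learner for $H$, with any number of samples, has $\eta\le160\rho\epsilon/(v-1)$. This holds even if only realizable distributions are considered.*

Thus, for fixed $\epsilon$ and $\rho$, **the optimal tolerance of every class of finite Littlestone dimension is $\Theta(1/v)$.** For example, halfspaces on the grid $\{1,\dots,N\}^q$ have optimal tolerance $\Theta(1/q)$ for every $N\ge2$. For fixed $q$, it is attained with $\mathrm{polylog}(N)$ samples.

**Related Work.** The closest earlier result is Lemma C.3 of Bun et al. [BGH+23]. It bounds agreement across two distributions with a loss of $(1-\eta)^{2n}$, which is useful for $\eta=O(1/n)$. They note that it may not be tight for specific algorithms or problems. Hopkins, Impagliazzo and Ye [HIY25] use a robustly replicable procedure for selecting among finitely many hypotheses. They also show that the VC dimension governs replicable learning when the runs share unlabeled data. Our runs share only a seed.

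Several of our tools adapt known ideas.

- Section 2 uses the good sets of Malliaris and Shelah [MS14] and a variant of the irreducibility of [GGKM21]. The reciprocal weights are those of the Caro–Wei bound.
- Section 3 combines Cheeger's inequality, peeling and minimax. Similar arguments relate operator norm localization, local amenability and Property A in coarse geometry [Sak14, Ele21]. Expansion under replacement of examples has also been used to study private learning [NG27].
- Lemma 4.3 follows the minimax proof of the dense model theorem [RTTV08].
- Lemma 5.2 is a classical matrix inequality, used for random walks in [OT12].

**Open Questions and Future Work.** Our bounds do not match in $\rho$: the upper bounds are quadratic and the lower bound is linear. We also do not know whether tolerance $\Omega(1/v)$ is attainable with $\mathrm{poly}(d)$ samples when $v$ grows. Our learners are not computationally efficient. They use a packing bound for total concept classes, so they give no dimension-free guarantee under a margin assumption.

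## 2 Monotone Priors

In Sections 2–5 the domain $X$ is finite. No bound depends on its size, and Appendix A extends the results to countable $X$.

We identify a sample with its empirical distribution. For a measure $\nu$ on $Z$, let $|\nu|$ be its mass and let $\nu(f\ne g)$ be the mass of $\{(x,y):f(x)\ne g(x)\}$. Inequalities and minima of measures are pointwise.

The Littlestone dimension $\mathrm{Ldim}$ is the largest depth of a shattered complete binary tree, with $\mathrm{Ldim}(\emptyset)=-1$. If both restrictions of a class at some point have dimension at least $j\ge0$, then the class has dimension at least $j+1$.

Fix the parameters
$$\alpha=\frac\epsilon4,\quad \sigma=\frac{\alpha}{2(d+1)},\quad k=\Big\lceil\frac{d+1}{\alpha}\Big\rceil,\quad N=3(2k)^d,\quad L=\lceil\log_2N\rceil,\quad r_0=\frac\sigma L .$$
Then $1/(2k)\le\sigma$, $k\ge2d+2$, and $1/r_0=O(d^2\log(d/\epsilon)/\epsilon)$.

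### 2.1 Adding Limit Points

For $f:X\to\{0,1\}$ and $A\subseteq X$, let $H[f,A]$ be the set of $h\in H$ that agree with $f$ on $A$. For $0\le j\le d+1$, define
$$H_j=\{f:\ \mathrm{Ldim}(H[f,A])\ge j\text{ for all }A\text{ with }|A|\le k-j\},\qquad \widehat H=H_0\cup\dots\cup H_d .$$
Then $H\subseteq H_0$ and $H_{d+1}=\emptyset$. On any $d+1$ points, each member of $\widehat H$ agrees with some member of $H$. Hence $\widehat H$ also has VC dimension at most $v$ and Littlestone dimension at most $d$.

**Lemma 2.1 (Large sets have limit points).** *Let $j\le d$ and $G\subseteq H_j$ with $|G|\ge N$. There are a nonempty $G'\subseteq G$ and a function $g\in H_{j+1}$ such that, at every point, less than a $1/(2k)$ fraction of $G'$ disagrees with $g$.*

*Proof.* Start with $G'=G$. While some point receives each label from at least a $1/(2k)$ fraction of $G'$, restrict $G'$ to a label that lowers its Littlestone dimension. This happens at most $d$ times, so at the end $|G'|\ge3$. Let $g$ be the majority vote of $G'$.

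Let $|A|\le k-j-1$. By a union bound, more than half of $G'$ agrees with $g$ on $A$. Choose two distinct such functions $f_0,f_1$ and a point $x$ where they differ. The classes $H[f_i,A\cup\{x\}]$ have dimension at least $j$, lie in $H[g,A]$, and give opposite labels to $x$. So $\mathrm{Ldim}(H[g,A])\ge j+1$. ∎

### 2.2 The Weights

**Definition 2.2.** For a measure $\nu$, a resolution $r\in(0,1]$ and $f\in\widehat H$, let
$$w_{\nu,r}(f)=\sum_{j:\,f\in H_j}\frac1{|\{g\in H_j:\nu(f\ne g)\le r\}|}.$$

**Lemma 2.3.**

1. *(Monotonicity.) If $\nu'(f\ne g)\le r'$ implies $\nu(f\ne g)\le r$ for all $f,g\in\widehat H$, then $w_{\nu',r'}\ge w_{\nu,r}$.*
2. *(Total weight.) If $|\nu|=1$, then $\sum_fw_{\nu,r}(f)\le B(r):=(d+1)(60/r)^v$.*
3. *(Covering.) If $|\nu|\le1$ and $c\in H$, then $w_{\nu,r_0}$ gives total weight at least $1/2$ to $\{f:\nu(f\ne c)\le\alpha\}$.*

*Proof.* **Monotonicity:** The denominators can only decrease.

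**Total weight:** By Haussler's theorem [Hau95], a class of VC dimension at most $v$ has at most $e(v+1)(2e/a)^v$ members at pairwise distance more than $a$ under a probability measure. Taking $a=r/2$ partitions $\widehat H$ into at most $(60/r)^v$ parts of diameter at most $r$. For each $j$, each part contributes at most $1$.

**Covering:** Let $\mathrm{vol}_j(a)=|\{f\in H_j:\nu(f\ne c)\le a\}|$. Let $j$ be the largest index with $\mathrm{vol}_j(2j\sigma)\ge1$. It exists because $c\in H_0$, and it is at most $d$.

We claim that $\mathrm{vol}_j((2j+1)\sigma)<N$. Otherwise, apply Lemma 2.1 to this ball. Averaging the triangle inequality over $G'$ gives
$$\nu(g\ne c)\le(2j+1)\sigma+\frac1{2k}\le(2j+2)\sigma ,$$
which contradicts the choice of $j$.

So $\mathrm{vol}_j$ grows by a factor less than $2^L$ over $L$ steps of length $r_0$. Some $a\le(2j+1)\sigma\le\alpha$ therefore satisfies $0<\mathrm{vol}_j(a+r_0)\le2\,\mathrm{vol}_j(a)$. Each function counted by $\mathrm{vol}_j(a)$ has weight at least $1/\mathrm{vol}_j(a+r_0)$. ∎

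We keep only the weight on accurate hypotheses. For a sample $S$ and a measure $\nu$ with $|\nu|\le1$, set
$$W_{S,r}(f)=w_{S,r}(f)\cdot\mathbf 1[\mathrm{err}_S(f)\le\mathrm{opt}_S+3\alpha],\qquad u_\nu(f)=w_{\nu,r_0}(f)\cdot\mathbf 1[\mathrm{err}_\nu(f)\le\mathrm{opt}_\nu+\alpha].$$

**Definition 2.4 (Anchor).** A measure $\nu$ with $|\nu|\le1$ *anchors* $S$ at resolution $r$ if, for all $f,g\in\widehat H$,
$$|\mathrm{err}_\nu(f)-\mathrm{err}_S(f)|\le\alpha\qquad\text{and}\qquad S(f\ne g)\le r\ \Longrightarrow\ \nu(f\ne g)\le r_0 .$$

**Corollary 2.5.** *We have $\sum_fu_\nu(f)\ge1/2$. If $\nu$ anchors $S$ at resolution $r$, then $W_{S,r}\ge u_\nu$.*

*Proof.* The first claim is covering, applied to a minimizer $c\in H$ of $\mathrm{err}_\nu$. For the second, monotonicity gives $w_{S,r}\ge w_{\nu,r_0}$. Also, $u_\nu(f)>0$ implies $\mathrm{err}_S(f)\le\mathrm{opt}_\nu+2\alpha\le\mathrm{opt}_S+3\alpha$. ∎

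## 3 Consistent Selection

Samples with a common anchor share weight at least $1/2$. This may be a tiny fraction of their total weight, so correlated sampling from the normalized weights does not suffice. The next lemma exploits the fact that weight is shared along entire paths.

A *reversible walk* on a finite graph is a stationary reversible Markov chain $s_0,s_1,\dots$ in which every step follows an edge or stays in place.

**Lemma 3.1 (Selection).** *Suppose each vertex $s$ of a finite graph has a weight function $W_s\ge0$ on a finite set of labels, with $\sum_fW_s(f)\le B$. Suppose every reversible walk satisfies*
$$\mathbb E\sum_f\min_{0\le t\le T}W_{s_t}(f)\ \ge\ \beta>0 .$$
*Then there is a random labeling $F$ such that $W_s(F(s))>0$ for every vertex $s$, and every edge $\{s,s'\}$ satisfies*
$$\Pr[F(s)\ne F(s')]\le\sqrt{8\ln(B/\beta)/T}.$$

*Proof.* Let $\kappa=\ln(B/\beta)/T$. Constant walks show that every vertex has a label of positive weight. By the minimax theorem, it suffices to fix a symmetric distribution $\mu$ on ordered adjacent pairs and find one valid labeling with $\mu\{F(s)\ne F(s')\}\le\sqrt{8\kappa}$.

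Let $\pi$ be the marginal of $\mu$. Vertices outside its support receive any valid label. We label the rest in rounds. Let $V$ be the set of vertices not yet labeled.

**A set that retains the walk:** Define a chain on $V$ by $P(s,s')=\mu(s,s')/\pi(s)$ for $s'\ne s$, staying in place with the remaining probability. Started from $\pi$ conditioned on $V$, it is a reversible walk. Write $\langle g,g'\rangle=\sum_{s\in V}\pi(s)g(s)g'(s)$.

For nonempty $A\subseteq V$, the principal submatrix $P_A$ is self-adjoint with nonnegative entries. Its norm is therefore its top eigenvalue $\lambda_A$, and
$$\Pr[s_0,\dots,s_T\in A]=\frac{\langle\mathbf 1_A,P_A^T\mathbf 1_A\rangle}{\pi(V)}\le\lambda_A^T\,\Pr[s_0\in A].$$
Here and below, the superscript $T$ is a power.

Apply this to the sets $A_{f,y}=\{s\in V:W_s(f)>y\}$, integrate over $y>0$, and sum over $f$. The result is $\beta\le B\max\lambda_{A_{f,y}}^T$, with the maximum over nonempty sets. Hence some $A=A_{f,y}$ has $\lambda_A\ge e^{-\kappa}\ge1-\kappa$.

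**A subset with small boundary:** Let $g\ge0$ be a top eigenvector of $P_A$, extended by zero to $V$. Then
$$\tfrac12\sum_{s,s'\in V}\mu(s,s')(g(s)-g(s'))^2=\langle g,(I-P)g\rangle\le\kappa\langle g,g\rangle .$$
The same sum with $g(s)+g(s')$ in place of the difference is at most $2\langle g,g\rangle$. By Cauchy–Schwarz,
$$\tfrac12\sum_{s,s'\in V}\mu(s,s')\,|g(s)^2-g(s')^2|\le\sqrt{2\kappa}\,\langle g,g\rangle .$$
Writing both sides as integrals over the level sets of $g^2$, we find a nonempty $U\subseteq A$ with
$$\mu(U\times(V\setminus U))\le\sqrt{2\kappa}\,\pi(U).$$

**Peeling:** Label $U$ by $f$, remove it from $V$, and repeat. A pair with different labels is separated in the round when its first endpoint is removed. Counting both orders, such pairs have total mass at most $2\sqrt{2\kappa}\sum_U\pi(U)=\sqrt{8\kappa}$. ∎

## 4 Learning with Polynomially Many Samples

**Theorem 4.1.** *$H$ has an $(\epsilon,\rho,\eta)$-learner with $\eta=\Omega\big(\rho^2\epsilon/(v\log(d/\epsilon))\big)$ and $n=\widetilde O\big(v^3d^4/(\epsilon^2\rho^4)\big)$.*

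### 4.1 Transferring Submeasures

Along a short path of shifts, the natural anchor is the mass that is never removed. But two independent samples may have no example in common, even without a shift. We therefore need to carry a submeasure from one sample to the next.

Let $\mathcal F$ consist of $Z$, the error sets of members of $\widehat H$, the disagreement sets of pairs in $\widehat H$, and the complements of these sets. Its VC dimension is $O(v)$. Let $\mathcal G$ be the convex hull of $\{\pm\mathbf 1_A:A\in\mathcal F\}$, write $g_+=\max(g,0)$, and define
$$\|\nu-\nu'\|=\max_{A\in\mathcal F}|\nu(A)-\nu'(A)|,\qquad\Delta(P,P')=\max_{g\in\mathcal G}\big|\mathbb E_P\,g_+-\mathbb E_{P'}\,g_+\big| .$$
Note that $\|P-P'\|\le\Delta(P,P')$.

**Lemma 4.2.** *There is an absolute constant $C$ such that, for every $D$ and $\gamma\in(0,1)$, a sample $S\sim D^n$ satisfies $\Delta(S,D)\le C\sqrt{(v+\ln(1/\gamma))/n}$ with probability at least $1-\gamma$.*

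*Proof.* The Rademacher complexity of $\mathcal F$ is $O(\sqrt{v/n})$. Passing to the symmetric convex hull and composing with the $1$-Lipschitz map $g\mapsto g_+$ increases it by at most a constant factor. Symmetrization and McDiarmid's inequality finish the proof. See [BBL05] for these standard facts. ∎

**Lemma 4.3 (Transfer).** *Let $P,P'$ be distributions. For every measure $\nu\le P$ there is a measure $\nu'\le P'$ with $\|\nu-\nu'\|\le\Delta(P,P')$.*

*Proof.* By the minimax theorem,
$$\min_{0\le\nu'\le P'}\ \max_{g\in\mathcal G}\int g\,d(\nu-\nu')=\max_{g\in\mathcal G}\Big(\int g\,d\nu-\mathbb E_{P'}\,g_+\Big)\le\max_{g\in\mathcal G}\big(\mathbb E_P\,g_+-\mathbb E_{P'}\,g_+\big).\qquad∎$$

### 4.2 The Learner

Set
$$r=\frac{r_0}2,\qquad T=\Big\lceil\frac{32\ln(2B(r))}{\rho^2}\Big\rceil,\qquad\eta=\frac{\alpha}{4T},\qquad\xi=\frac{r_0}{2T}\le\eta .$$
Use Lemma 4.2 to choose $n$ so that $\Delta(S,D)\le\xi/2$ with probability at least $1-\rho/4$.

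Call two samples $S,S'\in Z^n$ *adjacent* if the following holds in both directions: for every measure $\nu\le S$ there is a measure $\nu'\le S'$ with
$$|\nu'|\ge|\nu|-2\eta\qquad\text{and}\qquad\nu'(A)\le\nu(A)+\xi\ \text{ for all }A\in\mathcal F.\tag{1}$$
Every sample is adjacent to itself.

**Lemma 4.4.** *For every path $S_0,\dots,S_T$ of adjacent samples, a single measure anchors all the $S_t$ at resolution $r$.*

*Proof.* Start from $\nu_0=S_0$ and apply (1) repeatedly to obtain $\nu_t\le S_t$. Let $\nu=\nu_T$. Then $|\nu|\ge1-\alpha/2$. For every $t$ and every $A\in\mathcal F$,
$$\nu(A)\le\nu_t(A)+T\xi\le S_t(A)+r_0/2 .$$
This gives the second condition of Definition 2.4. Applied to the complement of $A$, it gives $\nu(A)\ge S_t(A)-\alpha/2-r_0/2$. The two bounds together give the first condition. ∎

By Lemma 4.4 and Corollary 2.5, the weights $W_{S,r}$ satisfy Lemma 3.1 with $B=B(r)$ and $\beta=1/2$. The resulting random labeling $F$ separates any two adjacent samples with probability at most $\rho/2$.

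> **Algorithm 1.**
> Input: a sample $S\in Z^n$.
> 1. Use the seed to draw the labeling $F$.
> 2. Return $F(S)$.

*Proof of Theorem 4.1.* **Correctness:** Since $W_{S,r}(F(S))>0$, the output has empirical error at most $\mathrm{opt}_S+3\alpha$. With probability at least $1-\rho/4$ we have $\|S-D\|\le\alpha/2$. The true error is then at most $\mathrm{opt}_D+4\alpha=\mathrm{opt}_D+\epsilon$.

**Replicability:** Let $d_{\mathrm{TV}}(D,D')\le\eta$. Except with probability $\rho/2$, both $\Delta(S,D)$ and $\Delta(S',D')$ are at most $\xi/2$. In that case, given $\nu\le S$, proceed as follows.

1. Transfer $\nu$ to a measure $\nu_1\le D$ by Lemma 4.3.
2. Let $\nu_2=\min(\nu_1,D')$. This removes mass at most $\eta$.
3. Transfer $\nu_2$ to a measure $\nu'\le S'$ by Lemma 4.3.

Each transfer changes the mass of any set in $\mathcal F$, including $Z$, by at most $\xi/2$. So (1) holds, and the reverse direction is symmetric. Thus $S$ and $S'$ are adjacent. Since $F$ is independent of the samples, the total probability of disagreement is at most $\rho$.

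**Tolerance and sample complexity:** We have $T=O(v\log(d/\epsilon)/\rho^2)$ and $n=O\big((v+\log(1/\rho))\,T^2/r_0^2\big)$, which gives both bounds. ∎

**Remark 4.5.** Algorithm 1 also tolerates corruption. Let $d_{\mathrm{TV}}(D,D')\le\eta/2$, and let an adversary who sees the samples but not the seed replace an $\eta/4$ fraction of each. The corrupted samples are still adjacent, as one sees by taking an extra minimum before step 1 and after step 3. Each is also still within $\alpha/2$ of its distribution in $\|\cdot\|$.

## 5 Removing the Littlestone Dimension

**Theorem 5.1.** *$H$ has an $(\epsilon,\rho,\eta)$-learner with $\eta=\Omega(\rho^2\epsilon^2/v)$ that uses $(d/(\epsilon\rho))^{O(v)}$ samples.*

### 5.1 An Overview

Section 4 requires $T\eta=O(\epsilon)$, so that most of the mass survives the path. The selection lemma requires $T$ of order $v\log d$. To keep $\eta$ independent of $d$, we must allow paths along which nearly all the mass disappears. We will find a small but representative surviving part and scale it up by a factor $\Lambda$. Using a resolution finer by the same factor changes $\ln B$ by only a constant factor.

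Fix $C_1=\max(50,32C^2)$ and set
$$\gamma=\frac\rho{20},\quad m=\Big\lceil\frac{C_1v}{\alpha^2}\Big\rceil,\quad\eta=\frac{\gamma^2}{200m},\quad\Lambda=\Big\lceil\max\Big(\frac1{r_0},\frac1\eta\Big)\Big\rceil,\quad r=\Lambda^{-2},\quad n=\Lambda^6 .$$
In this section $n$ is the size of one batch. Let $T$ be the least even integer that is at least $336v\ln\Lambda/\gamma^2$. Then $T\le400v\ln\Lambda/\gamma^2$.

The number $\Lambda$ exceeds each of $d+1$, $1/\gamma$, $8C^2$ and $200$. Hence $B(r/2)\le\Lambda^{4v}$, and Lemma 4.2 gives
$$\Pr_{S\sim D^n}\big[\|S-D\|>r/2\big]\le\gamma .\tag{2}$$
We now call $S,S'\in Z^n$ *adjacent* if $d_{\mathrm{TV}}(S,S')\le2\eta$.

### 5.2 Survival along Reversible Walks

**Lemma 5.2.** *For a reversible walk, an even $T$, and a set $A$ with $\Pr[s_0\in A]>0$,*
$$\Pr[s_0,\dots,s_T\in A]\ge\Pr[s_0\in A]\cdot\Pr[s_1\in A\mid s_0\in A]^T .$$

*Proof.* Use the inner product of the stationary distribution, and let $e$ be $\mathbf 1_A$ scaled to unit norm. The claim is that $\langle e,P_A^Te\rangle\ge\langle e,P_Ae\rangle^T$. This follows from the spectral theorem and the convexity of $x\mapsto x^T$. ∎

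**Lemma 5.3.** *For every reversible walk $S_0,\dots,S_T$, with probability at least $p:=\frac14e^{-12m\eta T}$ there is a measure on the support of $S_0$ that anchors all the $S_t$ at resolution $r$.*

*Proof.* **Representative tuples:** Let $E_S=\{(z,y):z\in Z,\ 0<y\le S(z)\}$, equipped with counting measure times Lebesgue measure. Then $|E_S|=1$ and $|E_S\setminus E_{S'}|=d_{\mathrm{TV}}(S,S')$. Define
$$\Gamma_S=\Big\{\big((z_i,y_i)_{i\le m},\,a\big)\in E_S^m\times[0,1]:\ \|\hat z-S\|\le(1+a)\alpha/4\Big\},$$
where $\hat z$ is the empirical distribution of $z_1,\dots,z_m$. Lemma 4.2 and the choice of $m$ give $|\Gamma_S|\ge1/2$.

For adjacent $S$ and $S'$,
$$|\Gamma_S\setminus\Gamma_{S'}|\le2m\eta+8\eta/\alpha\le3m\eta .$$
The first term accounts for tuples outside $E_{S'}^m$. The second accounts for values of $a$ whose threshold separates $\|\hat z-S\|$ from $\|\hat z-S'\|$.

**Some tuples survive:** Let $\Gamma=\bigcap_t\Gamma_{S_t}$. For each point $\omega$, apply Lemma 5.2 to $\{S:\omega\in\Gamma_S\}$. Integrating over $\omega$ and using Jensen's inequality gives
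$$\mathbb E|\Gamma|\ \ge\ \mathbb E|\Gamma_{S_0}|\left(\frac{\mathbb E|\Gamma_{S_0}\cap\Gamma_{S_1}|}{\mathbb E|\Gamma_{S_0}|}\right)^T\ge\ \tfrac12(1-6m\eta)^T\ \ge\ 2p .$$
Since $|\Gamma|\le1$, we have $|\Gamma|\ge p$ with probability at least $p$. Fix such a path.

**The anchor:** Draw a uniform point of $\Gamma$ and a uniform index $i\le m$. Let $q$ be the density of $(z_i,y_i)$. It is supported on $\bigcap_tE_{S_t}$. Its projection to $Z$ is an average of the distributions $\hat z$, so it is within $\alpha/2$ of every $S_t$ in $\|\cdot\|$.

The uniform distribution on $\Gamma$ has relative entropy at most $\ln(1/p)$ with respect to the product measure on $E_{S_0}^m\times[0,1]$. By superadditivity and convexity of relative entropy,
$$\int_{E_{S_0}}(q\ln q-q+1)=\int_{E_{S_0}} q\ln q\ \le\ \frac{\ln(1/p)}m=12\eta T+\frac{\ln4}m\ \le\ \frac{25v\ln\Lambda}m .$$
The function $x\ln x-x+1$ is nonnegative and convex, with slope $\ln\Lambda$ at $x=\Lambda$. It is therefore at least $(x-\Lambda)_+\ln\Lambda$. Hence
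$$\int(q-\Lambda)_+\le\frac{25v}m\le\frac\alpha2 .$$

Let $\nu$ be the projection of $\min(q,\Lambda)$ to $Z$. Then $|\nu|\le1$, and for every $t$ we have $\|\nu-S_t\|\le\alpha$ and $\nu\le\Lambda S_t$. Since $\Lambda r\le r_0$, the measure $\nu$ anchors every $S_t$. ∎

### 5.3 The Learner

Adjacency no longer accounts for resampling. Instead, the learner will estimate the distribution of the selected hypothesis. To give that distribution a small effective support, we first thin the hypotheses.

Let $M=\Lambda^{15v}$. Draw independent exponential variables $\theta_f$ of mean $1$, for $f\in\widehat H$, and put
$$\mathcal C(S)=\{f:\theta_f\le M\,W_{S,r}(f)\}.$$
Call $S$ *usable* if both of the following hold.

- $|\mathcal C(S)|\le\Lambda^{20v}$.
- For every measure $\nu$ of mass at most $1$ on the support of $S$, some $f$ has $\theta_f\le Mu_\nu(f)$.

**Lemma 5.4.** *Each $S$ is usable with probability at least $1-2\gamma$. Given $\theta$, there is a random labeling $F$ of the usable samples, with $F(S)\in\mathcal C(S)$, that separates any adjacent pair with probability at most $\gamma$.*

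*Proof.* We have $\mathbb E|\mathcal C(S)|\le MB(r)\le\Lambda^{19v}$. By Markov's inequality, the first condition fails with probability at most $1/\Lambda\le\gamma$.

For a fixed $\nu$, the second condition fails with probability $\exp(-M\sum_fu_\nu(f))\le e^{-M/2}$. By Sauer's lemma, $\widehat H$ has at most $K=\Lambda^{7v}$ restrictions to the points of $S$. The function $u_\nu$ is determined by which pairs of restrictions are within $\nu$-distance $r_0$ and which restrictions have error at most $\mathrm{opt}_\nu+\alpha$. So there are at most $2^{K^2+K}$ such functions. A union bound applies, since $2^{K^2+K}e^{-M/2}\le\gamma$.

Now fix $\theta$ and consider a reversible walk on usable samples. By Lemma 5.3, with probability at least $p$ it has a common anchor $\nu$ on the support of $S_0$. Usability of $S_0$ and Corollary 2.5 then give an $f$ that belongs to every $\mathcal C(S_t)$.

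Apply Lemma 3.1 to the indicators of the sets $\mathcal C(S)$, with $B=\Lambda^{20v}$ and $\beta=p$. The square of the separation probability is at most
$$\frac{168\,v\ln\Lambda}{T}+96m\eta\le\gamma^2 .\qquad∎$$

On unusable samples, let $F$ return a fixed hypothesis $f_0$.

We also use correlated sampling [KT02]. On a finite set, a shared seed can produce a draw from every distribution $Q$ in such a way that the draws from $Q$ and $Q'$ differ with probability at most $2d_{\mathrm{TV}}(Q,Q')$.

> **Algorithm 2.**
> Input: $J=\Lambda^{22v}$ independent batches $S^1,\dots,S^J$, each of size $n$.
> 1. Use the seed to draw $\theta$ and then $F$.
> 2. Let $\widehat Q$ be the empirical distribution of $F(S^1),\dots,F(S^J)$.
> 3. Use fresh bits of the seed to return a correlated sample from $\widehat Q$.

*Proof of Theorem 5.1.* Given $\theta$ and $F$, let $Q_D$ be the distribution of $F(S)$ for $S\sim D^n$.

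**Correctness:** The output is distributed as $F(S)$ for a single batch. Except with probability $3\gamma\le\rho$, that batch is usable and satisfies $\|S-D\|\le r/2$. The error is then at most $\mathrm{opt}_D+3\alpha+r\le\mathrm{opt}_D+\epsilon$.

**Estimating $Q_D$:** If $\|S-D\|\le r/2$, monotonicity gives $w_{S,r}\le w_{D,r/2}$. So by (2), $Q_D$ puts mass at least $1-\gamma$ on
$$\mathcal C_D=\{f:\theta_f\le Mw_{D,r/2}(f)\}\cup\{f_0\}.$$
We have $\mathbb E|\mathcal C_D|\le\Lambda^{19v}+1$. Bounding each empirical frequency's deviation by its standard deviation and applying Cauchy–Schwarz,
$$\mathbb E\,d_{\mathrm{TV}}(\widehat Q,Q_D)\le\gamma+\tfrac12\sqrt{\mathbb E|\mathcal C_D|/J}\le2\gamma .$$

**Replicability:** Let $d_{\mathrm{TV}}(D,D')\le\eta$. Couple $S\sim D^n$ and $S'\sim D'^n$ optimally, entry by entry. By a Chernoff bound, they are adjacent except with probability $e^{-\eta n/3}\le\gamma$. Both are usable except with probability $4\gamma$. Lemma 5.4 then gives $\mathbb E\,d_{\mathrm{TV}}(Q_D,Q_{D'})\le6\gamma$.

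By the triangle inequality, two independent runs have $\mathbb E\,d_{\mathrm{TV}}(\widehat Q,\widehat Q')\le10\gamma$. Their outputs therefore differ with probability at most $20\gamma=\rho$.

**Tolerance and sample complexity:** We have $\eta=\Omega(\rho^2\epsilon^2/v)$ and $Jn=\Lambda^{O(v)}=(d/(\epsilon\rho))^{O(v)}$. ∎

## 6 Shift–Replicability Lower Bound

**Theorem 6.1.** *Let $H$ shatter $v\ge2$ points. If an algorithm satisfies Definition 1.1 on all realizable distributions supported on these points, then $\eta\le160\rho\epsilon/(v-1)$.*

*Proof.* Assume $\eta>0$. Call the points $x_0,\dots,x_\ell$, where $\ell=v-1$. For $b\in\{0,1\}^\ell$, let $D_b$ put mass $1-4\epsilon$ on $(x_0,0)$ and mass $4\epsilon/\ell$ on each $(x_i,b_i)$. Run the algorithm on an independent sample from every $D_b$, using one common seed.

A hypothesis with error at most $\epsilon$ on $D_b$ differs from $b$ in at most $\ell/4$ places. So a fixed hypothesis is accurate for at most $2^{0.82\ell}$ strings $b$.

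By the edge-isoperimetric inequality [Har64], a subset $U$ of the cube spans at most $\frac12|U|\log_2|U|$ edges. Group the accurate runs by their output. It follows that at most a $0.82$ fraction of the cube's edges join two accurate runs with the same output. The expected fraction of edges with an inaccurate endpoint is at most $2\rho\le0.08$. Hence some edge $\{b,b'\}$ has different outputs with probability at least $1/10$.

Let $b$ and $b'$ differ at index $i$, and put $J=\lceil4\epsilon/(\ell\eta)\rceil$. Move the mass of $x_i$ to $x_0$ in $J$ equal steps, then move it back with the opposite label in $J$ more. This leads from $D_b$ to $D_{b'}$ through realizable distributions, and each step is a shift of at most $\eta$.

A union bound along this path gives $2J\rho\ge1/10$. In particular $J>1$, so $J\le8\epsilon/(\ell\eta)$. Therefore $\eta\le160\rho\epsilon/\ell$. ∎

**Remark 6.2.** Halfspaces shatter $\lfloor1/\tau^2\rfloor$ orthonormal vectors with margin $\tau$. So Theorem 6.1 also covers the margin problem of [ILPS22]. For $\tau\le1/2$ and dimension at least $1/\tau^2$, no replicable learner for that problem tolerates a shift larger than $O(\rho\epsilon\tau^2)$.

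## Appendix A: Countable Domains

Let $X_1\subseteq X_2\subseteq\cdots$ be finite sets with union $X$. Theorem 4.1 or Theorem 5.1 gives a learner for each restriction $H|_{X_i}$, all with the same sample size $n$ and tolerance $\eta$.

Extend the outputs of the $i$th learner by zero, and let it return the zero function on samples that leave $X_i$. It is then a random element $F_i$ of the compact metrizable space of maps $Z^n\to\{0,1\}^X$. Pass to a subsequence that converges in distribution to some $F$, and use $F$ as the seed.

Given $D,D'$ at distance at most $\eta$, obtain $D_i,D_i'$ by moving every point outside $X_i$ to a fixed point of $X_1$. Then $d_{\mathrm{TV}}(D_i,D_i')\le\eta$, and $D_i\to D$ and $D_i'\to D'$ in total variation. So for $S\sim D^n$, $S'\sim D'^n$ and any fixed $\epsilon'>\epsilon$, each of the events
$$F_i(S)=F_i(S')\qquad\text{and}\qquad\mathrm{err}_D(F_i(S))\le\mathrm{opt}_D+\epsilon'$$
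has probability at least $1-\rho-o(1)$.

Both conditions are closed. By the portmanteau theorem, each holds for $F$ with probability at least $1-\rho$. Letting $\epsilon'\downarrow\epsilon$ shows that $F$ is an $(\epsilon,\rho,\eta)$-learner for $H$. ∎
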